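# Exponential inequalities with stochastic normalization and stochastic complexity for Markov-driven martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a deviation bound for normalized suprema of martingales in which the complexity term, like the normalization, is computed along the realized path. The martingales are sums of $n$ conditionally square integrable functions of the steps of a Markov chain. The chain has at most $N$ states, or transition densities of mean at most $N$. No mixing, boundedness, finite dimension or deterministic bound on the random distance is required. The complexity is the Wills functional of the realized quadratic variation distance, and the bound loses a factor of order $\log n\sqrt{\log(nN/\delta)}$, where $\delta$ is a failure probability. We deduce an oracle inequality with data-driven penalties for regression with sub-Gaussian noise. Examples show that a logarithmic loss is necessary, and that the loss can be polynomial without the Markov property.

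**Keywords** self-normalized process · martingales · Markov chains · Wills functional · model selection

## 1 Introduction

Let $(Y_t)_{t\in S}$ be a process whose increments satisfy Bernstein's inequality with respect to random distances. Aubert and Lehéricy [1], building on Baraud [2], showed that such a distance can be used to normalize the process. In the sub-Gaussian case their result reads as follows. If the random distance $R_2$ is dominated by a deterministic seminorm on a space of dimension $D$, and this seminorm is at most $v$ on $S-S$, then

$$\mathbb P\left(\sup_{t\in S}\frac{Y_t-Y_{t_0}}{R_2(t,t_0)^2+\sigma^2}\geqslant \frac{80}{\sigma}\sqrt{x+D\log\left(\frac v\sigma\vee e\right)}\right)\leqslant 2\left(\log\frac v\sigma\vee0+1\right)e^{-x}.\tag{1}$$

Bounds of this type yield oracle inequalities for dependent data, with a random loss [3].

The denominator in (1) is random, but the complexity $D\log(v/\sigma)$ is not. It is the entropy of $S$ for the dominating seminorm, and it ignores the path that occurred. One would like to replace it by the entropy of $S$ for the random distance itself, as symmetrization allows for independent data. For general martingales this is false.

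The known substitutes are of three kinds.

- Sequential covering numbers and sequential majorizing measures [4, 5] apply to general martingales with bounded increments, but they involve all possible paths.
- Regeneration and blocking [6, 7, 8] give empirical or block complexities, at a price that depends on recurrence or mixing. See also [9] for stationary sequences, and [10] for a variance inequality for one additive functional without mixing.
- Closest to our result, Block, Rakhlin and Shetty [11] consider data whose conditional densities are bounded by $N$, with no Markov assumption. For bounded classes, they control normalized suprema by the Wills functional of about $nN\log n$ independent points drawn from a reference measure.

We show that the realized geometry suffices whenever the dependence passes through a Markov state. The price is logarithmic in the horizon and in the number of states, however slowly the chain mixes. To our knowledge, no normalized inequality of this kind has been published without a mixing or recurrence assumption.

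## 2 Main result

Throughout, $S$ is countable and $C,c>0$ are numerical constants. Let $d$ be a pseudometric on $S$ induced by a map into a Hilbert space. Let $G$ be a centered Gaussian process with $\mathbb E(G_s-G_t)^2=d(s,t)^2$. Define the width and the logarithmic Wills functional by

$$w(S,d)=\mathbb E\sup_{t\in S}(G_t-G_{t_0}),\qquad \mathcal W(S,d)=\log\mathbb E\sup_{t\in S}\exp\left(G_t-G_{t_0}-\frac{d(t,t_0)^2}{2}\right).$$

We write $\mathcal N(S,d,\varepsilon)$ for the covering numbers. The following facts are known; see Mourtada [12].

**Proposition 1.** *The quantity $\mathcal W(S,d)$ is nonnegative and does not depend on $t_0$. For a finite set $T\subset\mathbb R^k$ with the Euclidean distance, it equals $\log\mathbb E\max_{\theta\in T}e^{\langle\theta,\gamma\rangle-|\theta|^2/2}$, where $\gamma$ is standard Gaussian. Moreover:*

1. *If $d\leqslant d'$ are both Hilbertian, then $\mathcal W(S,d)\leqslant\mathcal W(S,d')$.*
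2. *The map $S\mapsto e^{\mathcal W(S,d)}$ is nondecreasing and subadditive, and $\mathcal W(S,\lambda d)\leqslant\lambda w(S,d)$.*
3. *For all $\lambda,\sigma>0$,*

$$\mathcal W(S,\lambda d)\leqslant\log\mathcal N(S,d,\sigma)+C\lambda\int_0^\sigma\sqrt{\log\mathcal N(S,d,\varepsilon)}\,d\varepsilon.$$

Item 1 is [12, Theorem 4.1], and the width bound is McMullen's inequality. Item 3 follows from item 2 by applying Dudley's bound on each ball of a $\sigma$-cover.

We now describe the processes. Let $n\geqslant2$, and let $\xi_1,\dots,\xi_n$ be independent with laws $P_1,\dots,P_n$. Let $X_0$ be deterministic and

$$X_i=F_i(X_{i-1},\xi_i),\qquad\mathcal F_i=\sigma(\xi_1,\dots,\xi_i).$$

All spaces are standard Borel and all maps are measurable. Every Markov chain with a fixed starting point has such a representation, and $\xi_i$ may also contain observation noise. We make one assumption on the chain.

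**(M)** *For each $k$ there are a probability measure $\nu_k$ and a measurable function $p_k$ such that $F_k(z,\xi_k)$ has density $p_k(z,\cdot)$ with respect to $\nu_k$ for every state $z$, and $\mathbb E[p_k(X_{k-1},X_k)]\leqslant N$.*

Necessarily $N\geqslant1$.

**Example 2.** If each state space has at most $N$ points, (M) holds with $\nu_k$ uniform. The state need not be observed, so this covers any design produced by a randomized rule with $\log_2N$ bits of memory.

Suppose instead that $X_i=g_i(X_{i-1})+\xi_i$ in $\mathbb R^D$, and that the noise densities are bounded by $B$. Taking $\nu_k(dy)$ proportional to $(1+|y|)^{-D-1}dy$ gives (M) with $N=6B\max_k\mathbb E(1+|X_k|)^{D+1}$.

For $t\in S$ and $i\leqslant n$, let $f_{t,i}(z,u)$ be real valued and square integrable with respect to $P_i(du)$ for every $z$. Define

$$Y_t=\sum_{i=1}^n\left(f_{t,i}(X_{i-1},\xi_i)-\int f_{t,i}(X_{i-1},u)P_i(du)\right),$$

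$$R(s,t)^2=\sum_{i=1}^n\left((f_{s,i}-f_{t,i})^2(X_{i-1},\xi_i)+\int(f_{s,i}-f_{t,i})^2(X_{i-1},u)P_i(du)\right).$$

For centered functions, $R^2$ is the sum of the quadratic variation and the predictable quadratic variation, a familiar normalization for a single martingale [13]. The pseudometric $R$ is Hilbertian. The quantities $w(S,R)$ and $\mathcal W(S,\lambda R)$ are computed with the path held fixed, so they are random variables.

**Theorem 3.** *Assume (M), and let $\delta\in(0,1)$. Set*

$$m=\lceil\log_2n\rceil,\qquad L=m\sqrt{\log(nN/\delta)},\qquad\kappa=5200.$$

*There is an event $A$ with $\mathbb P(A)\geqslant1-\delta$, which does not depend on the family $(f_{t,i})$, with the following property. For every such family and all $t_0\in S$, $\lambda>0$ and $x\geqslant1$,*

$$\mathbb P\left(\left\{\exists t\in S:\ Y_t-Y_{t_0}>\kappa L\left(\lambda R(t,t_0)^2+\frac{\mathcal W(S,\lambda R)+x}{\lambda}\right)\right\}\cap A\right)\leqslant2me^{-x}.\tag{2}$$

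The first consequence is the counterpart of (1).

**Corollary 4.** *In the setting of Theorem 3, for $\sigma>0$ and $x\geqslant1$, define the random variable*

$$\Psi(\sigma,x)=\int_0^\sigma\sqrt{\log\mathcal N(S,R,\varepsilon)}\,d\varepsilon+\sigma\sqrt x.$$

*Then*

$$\mathbb P\left(\left\{\sup_{t\in S}\frac{Y_t-Y_{t_0}}{R(t,t_0)^2+\sigma^2}>CL\sigma^{-2}\Psi(\sigma,x)\right\}\cap A\right)\leqslant4me^{-x}.$$

*Proof.* Apply (2) with $\lambda_k=2^k/\sigma$ and $x+k$ for each integer $k\geqslant0$, and take a union bound. If $\Psi<\infty$, choose $k$ with $2^k\leqslant\Psi/\sigma<2^{k+1}$. Each of $\log\mathcal N(S,R,\sigma)$, $x$ and $k$ is at most $(\Psi/\sigma)^2$. Hence Proposition 1 gives $(\mathcal W(S,\lambda_kR)+x+k)/\lambda_k\leqslant C\Psi$. Also $\lambda_k\leqslant\Psi/\sigma^2$. □

The second consequence concerns regression. Suppose that $Z_i=g^*(X_{i-1})+\zeta_i$, where $\zeta_i$ is a function of $\xi_i$ with $\mathbb Ee^{a\zeta_i}\leqslant e^{a^2/2}$ for all real $a$. The next state may depend on $\zeta_i$. Write $\|g\|_X^2=\sum_ig(X_{i-1})^2$. Let $(S_M)_{M\in\mathcal M}$ be countably many countable classes of functions, with weights $x_M$ such that $\sum_Me^{-x_M}\leqslant1$.

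**Corollary 5.** *Assume (M). Let $\tau^2=1+2\log(2n/\delta)$, fix $K\geqslant4\kappa L\tau$, and set*

$$\operatorname{pen}(M)=\frac{K^2}2\left(\mathcal W\big(S_M,K^{-1}\|\cdot\|_X\big)+x_M\right).$$

*Let $(\hat M,\hat g)$ minimize $\sum_i(Z_i-g(X_{i-1}))^2+\operatorname{pen}(M)$ over $M$ and $g\in S_M$, up to an error $K^2$. With probability at least $1-3\delta$,*

$$\|\hat g-g^*\|_X^2\leqslant\inf_M\left(3\inf_{g\in S_M}\|g-g^*\|_X^2+4\operatorname{pen}(M)\right)+3K^2\log(8m/\delta).$$

*Proof.* Apply (2) to the two families $\pm(g-g^*)\zeta_i$ indexed by $S_M\cup\{g^*\}$. Take $t_0=g^*$, $\lambda=1/(K\tau)$ and $x=\log(4m/\delta)+x_M$. With probability at least $1-\delta$, all $\zeta_i^2+\mathbb E\zeta_i^2$ are at most $\tau^2$, and then $R\leqslant\tau\|\cdot\|_X$. Adding the point $g^*$ increases $\mathcal W$ by at most $\log2$. So with probability at least $1-3\delta$, for all $M$ and $g\in S_M$,

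$$2\left|\sum_i\zeta_i(g-g^*)(X_{i-1})\right|\leqslant\frac12\|g-g^*\|_X^2+\operatorname{pen}(M)+\frac{K^2}2\log(8m/\delta).$$

Expand the squares in the definition of $(\hat M,\hat g)$, and use this bound for $\hat g$ and for $g$. □

Given $K$, the penalty depends only on the values of the model at the observed covariates.

**Example 6.** Let $X_0=0$ and $X_i=X_{i-1}+g^*(X_{i-1})+\zeta_i$, with standard Gaussian noise and a monotone $g^*:\mathbb R\to[-1,1]$. This chain may be transient, null recurrent or positive recurrent. By Example 2 we can take $N=Cn^2$.

Use a single model, the monotone step functions into $[-1,1]$ with rational jump points and values. On every path its entropy for $\|\cdot\|_X$ is at most $C\sqrt n/\varepsilon$ [14, Theorem 2.7.5]. Proposition 1 with $\sigma=K^{2/3}n^{1/6}$ bounds the penalty by $CK^{4/3}n^{1/3}$. Thus $n^{-1}\|\hat g-g^*\|_X^2$ is at most of order $n^{-2/3}$, up to powers of $\log(n/\delta)$.

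The last statement shows which features of Theorem 3 cannot be removed. Its first item is the classical binary search example (see [4]).

**Proposition 7.** *Let the $\xi_i$ be symmetric signs. There are finite families $f_{t,i}(z,u)=u\,g_{t,i}(z)$, with $g_{t_0,i}=0$, that have the following properties.*

(a) *For every $n$ and some chain with at most $2^n$ states, $\sup_tY_t\geqslant n$ and $w(S,R)\leqslant C\sqrt n$.*

(b) *For $n=2^k-1$ with $k\geqslant2$, and some chain with at most $n$ states, $\sup_tY_t\geqslant k$ and $w(S,R)\leqslant C\sqrt{\log k}$.*

(c) *For infinitely many $n$ and some adapted, non-Markov sequence $(X_i)$ with at most $n$ values, $w(S,R)\leqslant C\sqrt n$, while $\sup_tY_t\geqslant cn^{2/3}$ with probability tending to one.*

(d) *For every $n$ and some chain with two states, if $G$ is the Gaussian process associated with the realized $R$,*

$$\sup_t\frac{Y_t}{R(t,t_0)^2+1}\geqslant\frac{\sqrt n}3,\qquad\mathbb E_G\sup_t\frac{G_t-G_{t_0}}{R(t,t_0)^2+1}\leqslant C\sqrt{\log n}.$$

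**Comments.**

- Suppose that (2) holds with $\kappa L$ replaced by $\Lambda$, and that $x$ makes the total failure probability at most $1/2$. If $w(S,R)\leqslant w_0$, take $\lambda=\sqrt x/w_0$. Since $R\leqslant\sqrt{2\pi}\,w_0$, we get $\sup_tY_t\leqslant C\Lambda\sqrt x\,w_0$ with probability at least $1/2$. So $\Lambda\sqrt x$ must be at least of order $\sqrt{\log N}$ in (a), $\log n/\sqrt{\log\log n}$ in (b), and $n^{1/6}$ in (c).
- For $N=n$, Theorem 3 loses $\log^{3/2}n$. We do not determine the optimal exponent, which lies between $1$ and $3/2$.
- By (d), the normalized supremum of $Y$ cannot be compared with that of $G$, even for two states. The complexity in (2) must see the whole of $S$, as $D\log(v/\sigma)$ does in (1).
- Theorem 3 does not contain (1), which allows arbitrary dependence. It replaces the deterministic assumptions on $(S,R)$ by one assumption on the chain.

## 3 Proof

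We first write the martingale as a sum of $m$ processes with conditionally independent terms, plus a remainder. To do so, we reveal the states at the midpoints of successive dyadic intervals. This is the scheme of Lévy's construction of Brownian motion, and a similar recursion appears in Nisan's generator for space-bounded computation [15]. We then prove a fully empirical inequality for independent variables. A truncation argument connects the two steps.

We may assume that $n=2^m$, by adding steps with one-point state spaces and zero functions. This at most doubles $n$.

An *integrand* is a sequence $g=(g_i)$ of functions of $u$, where $g_i$ depends measurably on $\mathcal F_{i-1}$ and is square integrable for $P_i$. Write

$$P_ig_i=\int g_i\,dP_i,\qquad r_i(g)^2=g_i(\xi_i)^2+P_ig_i^2.$$

Each $f_t$ defines the integrand $u\mapsto f_{t,i}(X_{i-1},u)$.

The first lemma describes the effect of conditioning on a future state.

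**Lemma 8.** *For $1\leqslant i\leqslant k\leqslant n$, there are a linear functional $U_i^k(g)$ of $g_i$ and a variable $J_i^k\geqslant0$, both determined by $(X_{i-1},\xi_i,X_k)$, such that:*

1. *$U_i^i(g)=g_i(\xi_i)-P_ig_i$, and for bounded $g$,*
$$\mathbb E[U_i^k(g)-U_i^i(g)\mid\mathcal F_{i-1},X_k]=0;$$
2. *$|U_i^k(g)|\leqslant\sqrt{J_i^k}\,r_i(g)$ and $|U_i^k(g)|\leqslant|g_i(\xi_i)|+P_i|g_i|$;*
3. *$\mathbb E\exp\big(\frac1{40}\sum_{i\leqslant k}J_i^k\big)\leqslant2N^{1/4}$.*

*Proof.* Fix $k$ and put $J_k^k=2$. Items 1 and 2 are clear for $i=k$. Define

$$p_{k-1,k}=p_k,\qquad p_{i-1,k}(z,y)=\int p_{i,k}(F_i(z,u),y)P_i(du)\quad(1\leqslant i<k).$$

Then $p_{i,k}(X_i,\cdot)$ is the density of $X_k$ given $\mathcal F_i$. In particular, $0<p_{i,k}(X_i,X_k)<\infty$ almost surely. For $1\leqslant i<k$, let

$$\rho_i(u)=\frac{p_{i,k}(F_i(X_{i-1},u),X_k)}{p_{i-1,k}(X_{i-1},X_k)},\qquad\mathcal G_i=\mathcal F_i\vee\sigma(X_k),$$

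and let $\mathcal G_0=\sigma(X_k)$. By Bayes' formula, the law of $\xi_i$ given $\mathcal G_{i-1}$ is $\rho_iP_i$. Set

$$U_i^k(g)=P_i\big[g_i(\rho_i-1)\mathbf 1_{\rho_i\leqslant2}\big]+g_i(\xi_i)\left(1-\frac1{\rho_i(\xi_i)}\right)\mathbf 1_{\rho_i(\xi_i)>2},$$

$$J_i^k=\chi_i+\mathbf 1_{\rho_i(\xi_i)>2},\qquad\chi_i=P_i\big[(\rho_i-1)^2\mathbf 1_{\rho_i\leqslant2}\big].$$

Given $\mathcal G_{i-1}$, both $U_i^k(g)$ and $U_i^i(g)$ have mean $P_i[g_i(\rho_i-1)]$. This proves item 1. Item 2 follows from the Cauchy–Schwarz inequality and from $|\rho-1|\leqslant1$ on $[0,2]$.

For item 3, let $\beta=1/20$. For every $\rho\geqslant0$,

$$\sqrt\rho\,e^{\beta\mathbf 1_{\rho>2}}\leqslant\frac{1+\rho}2-\beta(\rho-1)^2\mathbf 1_{\rho\leqslant2}.$$

Indeed, on $[0,2]$ we have $\frac{1+\rho}2-\sqrt\rho=\frac{(\rho-1)^2}{2(1+\sqrt\rho)^2}\geqslant\frac{(\rho-1)^2}{12}$. For $\rho>2$ we have $\frac{1+\rho}{2\sqrt\rho}\geqslant\frac3{\sqrt8}\geqslant e^\beta$. Integrating against $P_i$ gives

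$$\mathbb E\big[\rho_i(\xi_i)^{-1/2}e^{\beta J_i^k}\mid\mathcal G_{i-1}\big]\leqslant e^{\beta\chi_i}(1-\beta\chi_i)\leqslant1.$$

Write $J=\sum_{i<k}J_i^k$, $p=p_k(X_{k-1},X_k)$ and $\bar p=p_{0,k}(X_0,X_k)$. The product of the $\rho_i(\xi_i)$ telescopes to $p/\bar p$. Hence $\mathbb E[e^{\beta J}(\bar p/p)^{1/2}]\leqslant1$. Also $\mathbb E[1/\bar p]\leqslant1$, because $\nu_k$ is a probability measure. By Hölder's inequality and (M),

$$\mathbb Ee^{\beta J/2}\leqslant\mathbb E\big[e^{\beta J}(\bar p/p)^{1/2}\big]^{1/2}\,\mathbb E[p]^{1/4}\,\mathbb E[1/\bar p]^{1/4}\leqslant N^{1/4}.$$

The term $J_k^k$ contributes a factor $e^{1/20}\leqslant2$. □

For $1\leqslant j\leqslant m$, let $\mathcal B_j$ be the partition of $\{1,\dots,n\}$ into consecutive blocks $b=(b^-,b^+]$ of length $2^j$. Write $b^\circ$ for the midpoint of $b$. Let $\mathcal S_j$ be the $\sigma$-field generated by the states at the endpoints of these blocks, and put $\omega_b=(X_{b^-},(\xi_i)_{i\in b})$.

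The law of the path is a product of one kernel for each block. Disintegrating each kernel with respect to its final state shows that the $\omega_b$, $b\in\mathcal B_j$, are independent given $\mathcal S_j$. It also shows that the conditional law of $\omega_b$ depends only on $(X_{b^-},X_{b^+})$.

Define

$$h_b(g)=\sum_{b^-<i\leqslant b^\circ}\big(U_i^{b^\circ}(g)-U_i^{b^+}(g)\big),\qquad R_b(g)^2=\sum_{i\in b}r_i(g)^2,$$

$$\Gamma_b=\Big(\sum_{b^-<i\leqslant b^\circ}J_i^{b^\circ}\Big)^{1/2}+\Big(\sum_{b^-<i\leqslant b^\circ}J_i^{b^+}\Big)^{1/2}.$$

The variable $\Gamma_b$ is a function of $\omega_b$. Call $g$ *local to $b$* if, for $i\in b$, the function $g_i$ depends only on $X_{b^-},\xi_{b^-+1},\dots,\xi_{i-1}$. In that case $h_b(g)$ and $R_b(g)$ are also functions of $\omega_b$. Each $f_t$ is local to every block.

**Proposition 9.** *For every integrand $g$, we have $|h_b(g)|\leqslant\Gamma_bR_b(g)$ and*

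$$\sum_{i=1}^n\big(g_i(\xi_i)-P_ig_i\big)=\sum_{j=1}^m\sum_{b\in\mathcal B_j}h_b(g)+\sum_{i=1}^nU_i^n(g).\tag{3}$$

*If $g$ is bounded and local to $b\in\mathcal B_j$, then $\mathbb E[h_b(g)\mid\mathcal S_j]=0$.*

*Proof.* The bound follows from Lemma 8 and the Cauchy–Schwarz inequality.

Let $e_j(i)$ be the right endpoint of the block of $\mathcal B_j$ containing $i$, and let $e_0(i)=i$. Then

$$U_i^i=\sum_{j=1}^m\big(U_i^{e_{j-1}(i)}-U_i^{e_j(i)}\big)+U_i^n.$$

The $j$th term vanishes if $i$ lies in the right half of its block. Otherwise $e_{j-1}(i)$ is the midpoint of the block. Summing over $i$ gives (3).

Now let $b^-<i\leqslant b^\circ$. The variable $U_i^{b^\circ}(g)-U_i^i(g)$ is $\mathcal F_{b^\circ}$-measurable and is centered given $(\mathcal F_{i-1},X_{b^\circ})$. Given $X_{b^\circ}$, the state $X_{b^+}$ is independent of $\mathcal F_{b^\circ}$. So this variable is also centered given $(\mathcal F_{i-1},X_{b^\circ},X_{b^+})$, and hence given $(\mathcal F_{i-1},X_{b^+})$. By Lemma 8, $U_i^{b^+}(g)-U_i^i(g)$ is centered given $(\mathcal F_{i-1},X_{b^+})$ as well.

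Subtracting and summing over $i$, we obtain $\mathbb E[h_b(g)\mid X_{b^-},X_{b^+}]=0$. By locality, this conditional expectation equals $\mathbb E[h_b(g)\mid\mathcal S_j]$. □

The next lemma concerns independent variables. Its first step is the offset symmetrization of [16]. We also use Talagrand's two-point inequality [17, Theorem 3.1.1]. It states that if $B$ is a measurable subset of a product probability space and

$$\Delta(\omega)=\min_{\omega',\omega''\in B}\#\{b:\omega_b\notin\{\omega'_b,\omega''_b\}\},$$

then $\mathbb E\,2^\Delta\leqslant\mathbb P(B)^{-2}$.

**Lemma 10.** *Let $S$ be finite, and let $(\omega_b)$ be finitely many independent variables. Let $y_b(t)\in[-\frac12,\frac12]$ be a function of $\omega_b$ for each $t\in S$. Set $d(s,t)^2=4\sum_b(y_b(s)-y_b(t))^2$. For every $x>0$, with probability at least $1-2e^{-x}$, for all $t\in S$,*

$$\sum_b\big(y_b(t)-\mathbb Ey_b(t)\big)\leqslant\sum_b\big(y_b(t)^2+\mathbb Ey_b(t)^2\big)+4\mathcal W(S,d)+6x.$$

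*Proof.* Let $(\epsilon_b)$ be independent symmetric signs. For a set $I$ of indices, put

$$\Theta_I(\omega)=\log\mathbb E_\epsilon\max_t\prod_{b\in I}(1+\epsilon_by_b(t)).$$

Write $\Theta$ when $I$ contains all indices, and let

$$Z=\max_t\sum_b\big(y_b(t)-\mathbb Ey_b(t)-y_b(t)^2-\mathbb Ey_b(t)^2\big).$$

Introduce an independent copy $y'$. Jensen's inequality, symmetry and the Cauchy–Schwarz inequality give

$$\mathbb Ee^{Z/2}\leqslant\mathbb E\exp\Big(\frac12\max_t\sum_b\big(\epsilon_b(y_b-y'_b)-y_b^2-y_b'^2\big)\Big)\leqslant\mathbb E\exp\Big(\max_t\sum_b(\epsilon_by_b-y_b^2)\Big)\leqslant\mathbb Ee^\Theta.$$

The last step uses $e^{u-u^2}\leqslant1+u$ for $|u|\leqslant1/2$.

The set function $I\mapsto\Theta_I$ is nondecreasing by Jensen's inequality. It is subadditive on disjoint sets by independence of the signs, and it is at most $\log2$ on singletons.

Choose a number $H$ such that $\mathbb P(\Theta<H)\leqslant e^{-x}\leqslant\mathbb P(\Theta\leqslant H)$, and let $B=\{\Theta\leqslant H\}$. Given $\omega',\omega''\in B$, split the indices into those where $\omega$ agrees with $\omega'$, those remaining where it agrees with $\omega''$, and the rest. The three properties above give $\Theta\leqslant2H+\Delta\log2$. Talagrand's inequality then yields $\mathbb Ee^\Theta\leqslant e^{2H+2x}$, so that

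$$\mathbb P(Z>4H+6x)\leqslant e^{-x}.$$

Therefore $Z\leqslant4\Theta+6x$ with probability at least $1-2e^{-x}$.

It remains to show that $\Theta\leqslant\mathcal W(S,d)$. Let $\Phi$ be the standard normal distribution function and $\mu(y)=\Phi^{-1}(\frac{1+y}2)$. For a standard normal variable $\gamma$,

$$\mathbb E\big[e^{\mu(y)\gamma-\mu(y)^2/2}\mid\operatorname{sign}\gamma=\epsilon\big]=1+\epsilon y.$$

By Jensen's inequality, $\Theta$ is at most the logarithmic Wills functional of the Euclidean set $\{(\mu(y_b(t)))_b:t\in S\}$. Since $\mu$ is $2$-Lipschitz on $[-\frac12,\frac12]$, Proposition 1 concludes the proof. □

*Proof of Theorem 3.* Replacing $f_t$ by $\lambda(f_t-f_{t_0})$, we may assume that $\lambda=1$ and $f_{t_0}=0$. We may also assume that $S$ is finite. Indeed, if $t$ violates the bound for $S$, it violates it for every finite subset containing $t$ and $t_0$, and Fatou's lemma applies along an exhaustion of $S$.

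**The event $A$.** Let

$$\Gamma_*=2\max_k\Big(\sum_{i\leqslant k}J_i^k\Big)^{1/2},\qquad\Gamma^2=160\log(8n^2N/\delta).$$

Then $\Gamma_b\leqslant\Gamma_*$ for all $b$, and Lemma 8 gives $\mathbb Ee^{\Gamma_*^2/160}\leqslant2nN$. Since $\Gamma^2\geqslant160$, on the event $\{\Gamma_*>\Gamma\}$ we have

$$\Gamma_*/\Gamma\leqslant e^{\Gamma_*^2/\Gamma^2-1}\leqslant e^{(\Gamma_*^2-\Gamma^2)/160}.$$

Consequently $\mathbb E[(\Gamma_*/\Gamma)\mathbf 1_{\Gamma_*>\Gamma}]\leqslant\delta/(4n)$. For $b\in\mathcal B_j$, put $\eta_b=\mathbb E[(\Gamma_b/\Gamma)\mathbf 1_{\Gamma_b>\Gamma}\mid\mathcal S_j]$, and define

$$A=\{\Gamma_*\leqslant\Gamma\}\cap\Big\{\sum_{j=1}^m\sum_{b\in\mathcal B_j}\eta_b\leqslant1\Big\}.$$

There are $n-1$ blocks in all, so Markov's inequality gives $\mathbb P(A)\geqslant1-\delta$. This event does not involve the family $(f_t)$.

**Truncation.** Fix $j$ and $b\in\mathcal B_j$. Let $\psi(u)=(-1)\vee u\wedge1$, and set

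$$q_b(t)=R_b(f_t)^2\wedge1,\qquad a_b(t)=\psi\big(h_b(f_t)/\Gamma\big)\mathbf 1_{\Gamma_b\leqslant\Gamma}.$$

We claim that

$$\mathbb E[a_b(t)\mid\mathcal S_j]\leqslant3\,\mathbb E[q_b(t)\mid\mathcal S_j]+2\eta_b.\tag{4}$$

The right-hand side involves only the truncated variation. Paths on which $R_b(f_t)$ is very large therefore cost no more than their probability.

To prove (4), write $g=f_t$. For $i\in b$, define

$$\tilde g_i(u)=g_i(u)\,\mathbf 1\{|g_i(u)|\leqslant1\}\,\mathbf 1\Big\{\sum_{b^-<l<i}r_l(g)^2+P_ig_i^2\leqslant1\Big\},$$

and put $\tilde g_i=0$ outside $b$. This is a bounded integrand, local to $b$. Hence $\mathbb E[h_b(\tilde g)\mid\mathcal S_j]=0$ by Proposition 9. By considering the last index at which the second indicator equals one, we see that $R_b(\tilde g)^2\leqslant2$.

We bound $E_b=|a_b(t)-h_b(\tilde g)/\Gamma|$ in three cases.

- Suppose that $\Gamma_b\leqslant\Gamma$ and $R_b(g)\leqslant1$. Then $a_b(t)=h_b(g)/\Gamma$, and the second indicator equals one throughout $b$. The function $g_i-\tilde g_i$ vanishes at $\xi_i$ and satisfies $P_i|g_i-\tilde g_i|\leqslant P_ig_i^2$. The second bound in item 2 of Lemma 8 gives $E_b\leqslant2R_b(g)^2/\Gamma\leqslant2q_b(t)$.
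- If $\Gamma_b\leqslant\Gamma$ and $R_b(g)>1$, then $E_b\leqslant1+\sqrt2\leqslant3q_b(t)$.
- If $\Gamma_b>\Gamma$, then $a_b(t)=0$ and $E_b\leqslant\sqrt2\,\Gamma_b/\Gamma$.

Taking conditional expectations proves (4).

**One level.** Let $y_b(t)=(a_b(t)-4q_b(t))/25$, which is a function of $\omega_b$. Since $|a_b|\leqslant\sqrt{q_b}$ and $q_b\leqslant1$, we have $|y_b|\leqslant1/5$ and $y_b^2\leqslant q_b/25$. Together with (4), this gives

$$\mathbb E[y_b(t)+y_b(t)^2\mid\mathcal S_j]\leqslant2\eta_b/25.$$

The map $h_b$ is linear, $R_b$ is a seminorm, and $u\mapsto u^2\wedge1$ is $2$-Lipschitz. Hence

$$|y_b(s)-y_b(t)|\leqslant\tfrac9{25}R_b(f_s-f_t).$$

The pseudometric $d$ of Lemma 10 is therefore at most $R$, and $\mathcal W(S,d)\leqslant\mathcal W(S,R)$.

Apply Lemma 10 conditionally on $\mathcal S_j$. With probability at least $1-2e^{-x}$, for all $t$,

$$\sum_{b\in\mathcal B_j}a_b(t)\leqslant5\sum_{b\in\mathcal B_j}q_b(t)+2\sum_{b\in\mathcal B_j}\eta_b+100\,\mathcal W(S,R)+150x.$$

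On $A$ we have $h_b(f_t)/\Gamma\leqslant a_b(t)+R_b(f_t)^2$. This is clear if $h_b(f_t)/\Gamma\leqslant1$. Otherwise $1<h_b(f_t)/\Gamma\leqslant R_b(f_t)\leqslant R_b(f_t)^2$. So on $A$, outside an event of probability at most $2e^{-x}$, for all $t$,

$$\frac1\Gamma\sum_{b\in\mathcal B_j}h_b(f_t)\leqslant6R(t,t_0)^2+100\,\mathcal W(S,R)+150x+2.\tag{5}$$

**Conclusion.** On $A$, the last term of (3) is at most $\Gamma R(t,t_0)\leqslant\Gamma(R(t,t_0)^2+1)$. Sum (5) over $j$ and use $x\geqslant1$. On $A$, outside an event of probability at most $2me^{-x}$, for all $t$,

$$Y_t\leqslant153\,m\Gamma\big(R(t,t_0)^2+\mathcal W(S,R)+x\big).$$

In terms of the original horizon $n\geqslant2$, we have $\Gamma^2\leqslant160\log(32n^2N/\delta)\leqslant1120\log(nN/\delta)$. This proves (2). □

*Proof of Proposition 7.* Given the path, we can take $G_t=\sqrt2\sum_i\gamma_ig_{t,i}(X_{i-1})$, with independent standard Gaussian variables $\gamma_i$. In each example, $S$ consists of $t_0$ and a set of sign vectors $a$.

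**(a)** Let $X_i=(\xi_1,\dots,\xi_i)$. For $a\in\{\pm1\}^n$, let

$$g_{a,i}(z)=a_i\mathbf 1\{z=(a_1,\dots,a_{i-1})\}.$$

Then $Y_\xi=n$. Put $\Sigma_l=\sum_{i\leqslant l}\gamma_i\xi_i$. If $a$ first differs from $\xi$ at time $l$, then $G_a=\sqrt2(2\Sigma_{l-1}-\Sigma_l)$. Also $G_\xi=\sqrt2\,\Sigma_n$. Doob's inequality gives $w(S,R)\leqslant C\sqrt n$.

**(b)** Identify the times with the vertices of a complete binary tree with levels $0,\dots,k-1$, listed in depth-first order. The state preceding a vertex $v$ is the list of the signs $\xi$ at its strict ancestors. The strict ancestors of the next vertex are among $v$ and its ancestors. So this is a Markov chain, with at most $2^{k-1}$ states.

For a sign vector $a$ indexed by the vertices, let $g_{a,v}(z)=2^{-|v|}a_v$ if $z$ agrees with $a$ on the strict ancestors of $v$, and let $g_{a,v}(z)=0$ otherwise. Here $|v|$ is the level of $v$. Then $Y_\xi=k$.

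After replacing $\gamma_v\xi_v$ by $\gamma_v$, we have $\max_aG_a=\sqrt2\,V_{\mathrm{root}}$, where

$$V_v=\max(-\gamma_v,\ \gamma_v+\bar V_v)\geqslant0.$$

Here $\bar V_v$ is the average of $V$ over the two children of $v$, and $\bar V_v=0$ at a leaf.

As a function of the Gaussian vector, $V_v$ is $\sqrt2$-Lipschitz, because $\sum_l2^l4^{-l}\leqslant2$. Hence $-2\gamma_v-\bar V_v$ is $\sqrt5$-Lipschitz. Let $\alpha_l$ be the mean of $V_v$ for a subtree with $l$ levels, with $\alpha_0=0$. From the identity $V_v=\gamma_v+\bar V_v+(-2\gamma_v-\bar V_v)_+$ and Gaussian concentration,

$$\alpha_l\leqslant\alpha_{l+1}\leqslant\alpha_l+\int_{\alpha_l}^\infty e^{-u^2/10}du\leqslant\alpha_l+3e^{-\alpha_l^2/10}.$$

Each increment is at most $3$, and it is at most $3/k$ once $\alpha_l\geqslant\sqrt{10\log k}$. Thus $\alpha_k\leqslant\sqrt{10\log k}+6$.

**(c)** Let $q\geqslant5$ be prime, $k=\lfloor\sqrt q\rfloor$ and $n=kq$. Divide time into $k$ rounds, each indexed by $\mathbb Z/q\mathbb Z$. Let $T_j$ be the sum of the $\xi_i$ in round $j$, and let $\hat a_j=\operatorname{sign}T_j$. For $a\in\{\pm1\}^k$, define the polynomials

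$$\pi_{a,j}(y)=\sum_{l<j}a_ly^{l-1}\pmod q.$$

The state preceding step $(j,y)$ is $\pi_{\hat a,j}(y)$, which depends only on earlier rounds. Let $g_{a,(j,y)}(z)=a_j\mathbf 1\{z=\pi_{a,j}(y)\}$.

Then $Y_{\hat a}=\sum_j|T_j|$ has mean at least $k\sqrt{q/2}$ and variance at most $kq$. With probability tending to one it exceeds $k\sqrt q/2$, which is of order $n^{2/3}$.

Suppose that $a$ first differs from $\hat a$ in round $j$. As in (a), the rounds up to $j$ contribute at most $C\sqrt{kq}$ to the width, and this bound also covers $a=\hat a$. In each later round $l$, the polynomials $\pi_{a,l}$ and $\pi_{\hat a,l}$ are distinct and agree at no more than $k$ points. The rest of the vector $(g_{a,i}(X_{i-1}))_i$ therefore has norm at most $k$. There are $2^k$ such vectors, so they contribute at most $Ck^{3/2}\leqslant C\sqrt{kq}$.

**(d)** Let $X_0=1$ and $X_i=\xi_i$. For $a\in\{\pm1\}^n$, with $a_0=1$, let $g_{a,i}(z)=a_i/(2\sqrt n)$ if $z=a_{i-1}$, and $g_{a,i}(z)=1$ otherwise. Then $Y_\xi=\sqrt n/2$ and $R(\xi,t_0)^2=1/2$. This gives the first inequality.

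Suppose that $X_{i-1}\neq a_{i-1}$ for exactly $j$ indices $i$. Then $R(a,t_0)^2\geqslant2j$. The vector $(g_{a,i}(X_{i-1}))_i$ differs from $\xi/(2\sqrt n)$ in at most $2j+1$ coordinates, by at most $2$ in each. Therefore

$$\frac{G_a}{R(a,t_0)^2+1}\leqslant\frac{|\sum_i\gamma_i\xi_i|}{\sqrt{2n}}+2\sqrt2\max_i|\gamma_i|.$$

Taking expectations gives the second inequality. □
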